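# Approximation thresholds of minmax relative regret for minimax problems with interval weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax problem with interval weights has a minmax relative regret version that reduces exactly to problems without uncertainty. We ask what can be achieved when those problems can only be solved within a factor $\alpha$. Solutions are evaluated by their regret ratio (one plus the worst-case relative regret), and $\rho$ bounds the quotient of the endpoints of each interval. The factor $\alpha\min\{\alpha,\rho\}$ is achievable. For every rational $\alpha>1$ there is a problem for which this is best possible unless P = NP. Under the same assumption, the best factor is $\min\{2\rho,4\}$ for the vertex $p$-center problem and $\min\{2\rho+1,7\}$ for the $p$-supplier problem. These lower bounds hold even if one solution is optimal in every scenario. For the continuous $p$-center problem on a network, the best factor is 4 when $\rho\ge4$, and it is smaller than the vertex value when $1<\rho<7/3$. For finite problems with efficiently checkable solutions, no many-one gap reduction can establish a lower bound above $\alpha$ unless NP = coNP.

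*Keywords:* Minmax regret optimization; Approximation algorithms; Facility location; Promise problems

## 1. Introduction

In the minmax regret approach to uncertainty, a solution is chosen before the data are known and is compared with the best solution in hindsight; see [12] for background. Averbakh [2] studied this approach for objectives $\max_i w_if_i(X)$ whose $m$ weights vary independently in intervals. He showed that relative regret is minimized by solving $m+1$ *nominal* problems, that is, problems with fixed weights. The optimal values of the first $m$ problems determine the weights of the last. Averbakh and Berman [3] had given a related reduction for the absolute regret $p$-center problem. Volgenant and Duin [16] obtained faster algorithms for several polynomially solvable cases.

The location problems treated in [2] are NP-hard on general networks. If an $\alpha$-approximation algorithm replaces the exact solver, the reduction loses the factor $\alpha$ twice: once in computing the weights and once in using them. We ask whether the second loss is a defect of the reduction or a property of the problem.

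Regret guarantees for NP-hard problems with sum objectives were developed by Ganesh, Maggs and Panigrahi [7] and by Klasing, Mömke and Naquin [11]. The work closest to ours is [8]. It considers a $p$-supplier problem in which some customers are certain and the others may be absent. Theorem 36 of [8] gives a solution whose cost in each scenario is at most 9 times the optimum plus 3 times the minmax absolute regret. The coefficient 9 arises by losing the nominal factor 3 twice, whereas the lower bound proved there for this coefficient is 3. We know of no earlier result showing that the second loss is necessary.

We show that it is necessary in general, and we determine its size for standard location models. Solutions are evaluated by their largest ratio to the optimum over all scenarios. If $w_i^+/w_i^-\le\rho$ for each weight interval $[w_i^-,w_i^+]$, the results are as follows.

| Problem | Nominal factor | Achievable in polynomial time | Nothing smaller unless P = NP |
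|---|---|---|---|
| General | $\alpha$ | $\alpha\min\{\alpha,\rho\}$ | the same, for one problem for each rational $\alpha>1$ |
| Vertex $p$-center | 2 | $\min\{2\rho,4\}$ | the same |
| $p$-supplier | 3 | $\min\{2\rho+1,7\}$ | the same |
| Continuous $p$-center | 2 | $\min\{(3\rho+1)/2,\,4\}$ | $\min\{2\sqrt\rho,4\}$ |

Thus, for wide intervals, the reduction of [2] gives the best possible factor for both center problems, but not for the supplier problem. The exact threshold of the continuous problem for $1<\rho<4$ is left open.

Lower bounds for approximation are usually proved by a many-one reduction that creates a gap in the optimal value. We prove that, for finite problems with efficiently checkable solutions, this method cannot pass the nominal factor unless NP = coNP. We use adaptive reductions instead, in which each call to the approximation algorithm removes one branch of a search tree. Such pruning is familiar from the theory of P-selective and membership comparable sets [15,1,5,13].

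Section 2 treats the general problem, and Section 3 the location models. Section 4 concerns the estimation of the optimal value and the limits of gap reductions. The pruning argument is in the appendix.

## 2. Notation and general framework

We mostly follow the notation of [2]. Let $f_i$, $i\in[1:m]$, be nonnegative functions on a set $A$ of feasible solutions. A *scenario* is a vector $S=(w_1^S,\dots,w_m^S)$ of positive weights, and $F(S,X)=\max_iw_i^Sf_i(X)$.

**Problem OPT($S$).** Minimize $F(S,X)$ over $X\in A$.

We assume that the minimum $F^*(S)$ is attained, that the data are rational, and that the $f_i$ can be evaluated in polynomial time. The set of possible scenarios is $\Omega=\prod_i[w_i^-,w_i^+]$, where $0<w_i^-\le w_i^+$. An instance has *width at most* $\rho$ if $w_i^+\le\rho w_i^-$ for all $i$.

Let $S^-$ and $S^+$ be the scenarios of lower and upper bounds. Let $S_i$ be obtained from $S^-$ by raising weight $i$ to $w_i^+$. Put $F_0=F^*(S^-)$ and $F_i=F^*(S_i)$, so that $F_i\ge F_0$. We assume $F_0>0$; otherwise any approximation algorithm finds a solution of cost zero in every scenario. The *regret ratio* and the *absolute regret* of $X$ are

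$$R(X)=\max_{S\in\Omega}\frac{F(S,X)}{F^*(S)},\qquad Z(X)=\max_{S\in\Omega}\{F(S,X)-F^*(S)\}.$$

Their minima over $A$ are denoted by $R^*$ and $Z^*$.

**Problem ROB.** Minimize $R(X)$ over $X\in A$.

This is Problem ROB-2 of [2], whose objective is $R(X)-1$. That objective has optimal value zero when there is only one scenario, so it cannot be approximated within any factor if the nominal problem is NP-hard and P ≠ NP. We therefore call a polynomial algorithm a *$c$-approximation* for Problem ROB if it returns $X$ with $R(X)\le cR^*$. Note that $R^*=1$ means that some solution is optimal in every scenario.

The following is a convenient form of Theorem 1 of [2].

**Lemma 1.** *Let $a,z\ge0$ and $X\in A$. Then $F(S,X)\le aF^*(S)+z$ for all $S\in\Omega$ if and only if $w_i^+f_i(X)\le aF_i+z$ for all $i$. In particular,*

$$R(X)=\max_i\frac{w_i^+f_i(X)}{F_i}.\tag{1}$$

**Proof.** For necessity, take $S=S_i$. For sufficiency, let $i$ attain the maximum in $F(S,X)$, and put $\mu=w_i^S/w_i^+\le1$. Then $\mu S_i\le S$ componentwise, so $\mu F_i\le F^*(S)$. Hence $F(S,X)=\mu w_i^+f_i(X)\le aF^*(S)+z$. □

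Suppose that an $\alpha$-approximation for Problem OPT($S$) is available for all positive weights. Applying it to $S_i$ gives a solution whose value $\hat F_i$ satisfies

$$F_i\le\hat F_i\le\alpha F_i.\tag{2}$$

**Algorithm 1.**

*Step 1.* Compute $\hat F_i$ for $i\in[1:m]$.

*Step 2.* Apply the $\alpha$-approximation to the scenario $\hat S$ with weights $w_i^+/\hat F_i$, and return its solution.

**Theorem 1.** *If Problem OPT($S$) has an $\alpha$-approximation for all positive weights, then Problem ROB has an $\alpha\min\{\alpha,\rho\}$-approximation on instances of width at most $\rho$.*

**Proof.** By (1) and (2), $F(\hat S,Y)\le R(Y)\le\alpha F(\hat S,Y)$ for every $Y\in A$. The output $X$ of Algorithm 1 therefore satisfies

$$F(\hat S,X)\le\alpha R^*,\qquad R^*\le R(X)\le\alpha F(\hat S,X),\tag{3}$$

which gives the factor $\alpha^2$. If $\rho<\alpha$, take instead an $\alpha$-approximate solution $X$ for $S^+$. For every $S\in\Omega$, we have $F(S,X)\le\alpha F^*(S^+)\le\alpha\rho F^*(S)$. □

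To prove lower bounds we use an auxiliary covering problem. A *system* consists of disjoint finite sets $U$ and $C$, a family $\mathcal T$ of subsets of $W=U\cup C$, and a positive integer $k<|W|-1$. We require that the members of $\mathcal T$ cover $W$ and have a common element. An element $u\in U$ is *live* if at most $k$ members of $\mathcal T$ suffice to cover $W\setminus\{u\}$.

**Problem LIVE.** Given a system with exactly one live element, find at most $k+1$ members of $\mathcal T$ whose union contains that element.

The live element is not specified in the input, and the output need not identify it.

**Lemma 2.** *If Problem LIVE has a polynomial algorithm, then P = NP.*

**Proof.** The proof is given in the appendix. □

For a rational $\alpha>1$, consider the following case of Problem OPT($S$).

**Problem SITE($\alpha$).** There are finitely many customers and sites, and the number of customers exceeds $p$. Each customer $v$ has its own site $s_v$, which serves it at cost 0; these sites are distinct. Every other customer–site cost is 1 or $\alpha$. A feasible solution is a nonempty set $X$ of at most $p$ sites, and $f_v(X)$ is the least cost of serving $v$ from $X$.

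Opening the own sites of the $p$ heaviest customers is an $\alpha$-approximation. Indeed, every solution serves one of the $p+1$ heaviest customers at cost at least 1.

**Theorem 2.** *Let $\alpha>1$ be rational, $\rho\ge1$, and $c<\alpha\min\{\alpha,\rho\}$. Unless P = NP, Problem ROB for SITE($\alpha$) has no $c$-approximation, even on instances of width at most $\rho$ with $R^*=1$.*

**Proof.** Choose a rational $\beta$ with $1\le\beta\le\min\{\alpha,\rho\}$ and $c<\alpha\beta$. Consider a system whose only live element is $u_*$. The customers are the elements of $W$. The sites are their own sites and the members of $\mathcal T$. A site $T\in\mathcal T$ serves its elements at cost 1, and all remaining nonzero costs equal $\alpha$. Put $p=k+1$. Customers in $U$ have the interval $[1,\beta]$, and those in $C$ have weight 1. Since $|W|>p$, we have $F_0\ge1$.

We claim that $F_u\ge\beta$ for $u\in U\setminus\{u_*\}$. Suppose that $F(S_u,X)<\beta$. Then $s_u\in X$. Every other customer is served at cost less than $\alpha$ by one of the at most $k$ other sites of $X$. Replace each own site $s_v$ among these by a member of $\mathcal T$ containing $v$. This gives a cover of $W\setminus\{u\}$, although $u$ is not live.

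Let $X^*$ consist of $s_{u_*}$ and at most $k$ members of $\mathcal T$ covering $W\setminus\{u_*\}$. The quantity $w_v^+f_v(X^*)$ is zero for $v=u_*$, at most $\beta$ on the rest of $U$, and at most 1 on $C$. By (1), $R^*=1$. The same solution shows that $F_{u_*}=1$.

A $c$-approximate solution $X$ thus satisfies $\beta f_{u_*}(X)\le c<\alpha\beta$, so $f_{u_*}(X)\le1$. Replacing own sites as above turns $X$ into a solution of Problem LIVE. Lemma 2 completes the proof. □

## 3. Minmax regret multifacility location problems

Let $G$ be a connected network with positive edge lengths and shortest path distance $d$. The customers $v_1,\dots,v_m$ are nodes of $G$. A feasible solution is a nonempty set $X$ of at most $p$ sites, and $f_i(X)=d(v_i,X)$. We consider three models.

- In the *vertex $p$-center problem*, every node is both a customer and a site.
- In the *continuous $p$-center problem*, every node is a customer and every point of $G$ is a site. This is the model of [2, Section 4.2].
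- In the *$p$-supplier problem*, the customers and the sites are two given sets of nodes.

The nominal problems have approximation factors 2, 2 and 3; see [14,9,4] for algorithms and [10,9] for the classical lower bounds. Our algorithms use the filtering procedure of Hochbaum and Shmoys [9] and Plesník [14], which is stated for an arbitrary scanning order in [4]. Let $\delta_i$ be the distance from $v_i$ to its nearest site.

**Procedure 1.** Radii $r_i\ge0$ are given.

1. Scan the customers in nondecreasing order of $r_i+\delta_i$, breaking ties by index. Select $v_i$ if $d(v_i,v_j)>r_i+r_j$ for every previously selected $v_j$.
2. Return a set $X$ consisting of one nearest site for each selected customer.

**Lemma 3.** *The output satisfies $d(v_i,X)\le2r_i+\delta_i$ for all $i$. If some $Y\in A$ satisfies $d(v_i,Y)\le r_i$ for all $i$, then $X\in A$.*

**Proof.** A selected customer is at distance $\delta_i$ from $X$. If $v_i$ is rejected because of $v_j$, then $d(v_i,X)\le r_i+r_j+\delta_j\le2r_i+\delta_i$. No site is within the radii of two selected customers, so $|X|\le|Y|$. □

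We shall use radii that are piecewise linear functions of a parameter $\lambda\ge0$, with polynomially many pieces. The output is determined by the signs of $O(m^2)$ such functions. Hence all outputs can be listed in polynomial time, by running the procedure at every point where a piece ends or a sign changes, and once in each remaining interval. We call the feasible outputs *candidates*. In this way we can use a value of $\lambda$ that we cannot compute.

Put $\eta=0$ for the center problems and $\eta=1$ for the supplier problem. For every scenario $S$ and every $i$,

$$w_i^S\delta_i\le\eta F^*(S).\tag{4}$$

Take $r_i=\lambda/w_i^S$. By Lemma 3 with $\lambda=F^*(S)$, the best candidate is a $(2+\eta)$-approximate solution of Problem OPT($S$). Throughout this section, therefore, (2) holds with $\alpha=2+\eta$.

### 3.1. Vertex $p$-center and $p$-supplier problems

**Theorem 3.** *Let $\rho\ge1$. On instances of width at most $\rho$, Problem ROB has*

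(a) *a $\min\{2\rho,4\}$-approximation for the vertex $p$-center problem;*

(b) *a $\min\{2\rho+1,7\}$-approximation for the $p$-supplier problem.*

*Unless P = NP, neither factor can be replaced by a smaller constant, even on instances with $R^*=1$.*

**Proof.** *Algorithms.* Suppose that $\rho\le\alpha$. Use the radii $r_i=\lambda/w_i^-$, and choose the candidate minimizing $\max_iw_i^-(d(v_i,X)-\delta_i)$. By Lemma 3 with $\lambda=F_0$, the minimum is at most $2F_0$. By (4),

$$w_i^+d(v_i,X)\le2\rho F_0+\eta F_i\le(2\rho+\eta)F_i,$$

so $R(X)\le2\rho+\eta$.

Suppose that $\rho>\alpha$. Use the radii $r_i=\lambda\hat F_i/w_i^+$, and choose the candidate minimizing $\max_iw_i^+(d(v_i,X)-\delta_i)/\hat F_i$. By (1) and (2), an optimal solution of Problem ROB respects these radii when $\lambda=R^*$. The minimum is therefore at most $2R^*$, and

$$w_i^+d(v_i,X)\le2R^*\hat F_i+\eta F_i\le(2\alpha+\eta)R^*F_i.$$

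This gives the factors 4 and 7.

*Lower bound in (a).* Take the instance in the proof of Theorem 2 with $\alpha=2$, and identify $s_v$ with $v$. Form the complete graph on $W\cup\mathcal T$. An edge has length 1 if it joins two members of $\mathcal T$, or a member of $\mathcal T$ and one of its elements. All other edges have length 2. Give the nodes in $\mathcal T$ weight $1/2$. Their weighted distances never exceed 1, while some node in $W$ always has weighted distance at least 1. Thus $F(S,X)$ is unchanged for all $S$ and $X$, and the proof of Theorem 2 applies.

*Lower bound in (b).* Let $c<\min\{2\rho+1,7\}$. Choose a rational $\beta$ with $1\le\beta\le\min\{\rho,3\}$ and $c<2\beta+1$. Put $t=1/\beta$ and $\ell=(1+t)/2$.

Consider a system whose only live element is $u_*$, and put $p=k+1$. The sites are the members of $\mathcal T$ and one further site $s_u$ for each $u\in U$. We regard $s_u$ as the set $\{u\}$. There are two kinds of customers.

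- For $v\in W$, customer $v'$ has weight $1/\ell$. It is joined to every site containing $v$ by an edge of length $\ell$.
- For $u\in U$, customer $u''$ has the interval $[1,\beta]$. It is joined to $s_u$ by an edge of length $t$, and to every $T\in\mathcal T$ containing $u$ by an edge of length 1.

The network is connected, and distinct sites are at distance at least $1+t=2\ell$. Hence the weighted distance from $v'$ to a site is 1 if the site contains $v$, and at least 3 otherwise. In particular, $F_0\ge1$.

Every site other than $s_u$ is at distance at least 1 from $u''$. A path from $u''$ to a site not containing $u$ must pass through a member of $\mathcal T$ that contains $u$. Consequently,

$$d(u'',x)\ge2+t\quad\text{for every site }x\text{ not containing }u.\tag{5}$$

Suppose that $F(S_{u''},X)<\beta$. Then $s_u\in X$, and since $\beta\le3$, the other sites of $X$ cover $W\setminus\{u\}$. Replacing singletons by members of $\mathcal T$ shows that $u$ is live. Thus $F_{u''}\ge\beta$ for $u\ne u_*$.

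Let $X^*$ consist of $s_{u_*}$ and at most $k$ members of $\mathcal T$ covering $W\setminus\{u_*\}$. Under $S^+$, it serves $u_*''$ and all $v'$ at weighted distance 1. It serves every other $u''$ within distance 1. Therefore $R^*=1$ and $F_{u_*''}=1$.

A $c$-approximate solution $X$ has $d(u_*'',X)\le c/\beta<2+t$. By (5), one of its sites contains $u_*$. After singletons are replaced, $X$ solves Problem LIVE, and Lemma 2 applies. □

The same arguments apply to absolute regret, with guarantees of the form used in [7,8].

**Corollary 1.** *Let $a=4$ for the vertex $p$-center problem and $a=7$ for the $p$-supplier problem. For arbitrary intervals, one can find in polynomial time a solution $X$ with*

$$F(S,X)\le aF^*(S)+2Z^*\quad\text{for all }S\in\Omega.$$

*Unless P = NP, $a$ cannot be replaced by a smaller constant, whatever the coefficient of $Z^*$.*

**Proof.** Use the radii $r_i=(\hat F_i+\lambda)/w_i^+$, and choose the candidate minimizing $\max_i\{w_i^+(d(v_i,X)-\delta_i)-2\hat F_i\}$. A solution minimizing $Z$ respects the radii when $\lambda=Z^*$, so the minimum is at most $2Z^*$. Hence $w_i^+d(v_i,X)\le(2\alpha+\eta)F_i+2Z^*$, and Lemma 1 applies. The hard instances of Theorem 3 have $Z^*=0$, which proves the second assertion. □

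The algorithm of Corollary 1 also works when some $w_i^-=0$: customers of weight zero are omitted when computing $\hat F_i$, and Lemma 1 is unaffected. With intervals $[1,1]$ and $[0,1]$, it replaces the coefficients $(9,3)$ of [8, Theorem 36] by $(7,2)$. Our lower bound uses other weights and is not claimed for that special case.

### 3.2. Continuous $p$-center problems

In the continuous model a facility can move part of the way toward a customer whose weight has increased. This makes narrow intervals easier to handle than in the vertex model, although the nominal factors are the same.

**Theorem 4.** *Let $\rho\ge1$, and consider Problem ROB for the continuous $p$-center problem on instances of width at most $\rho$.*

(a) *There is a $\min\{(3\rho+1)/2,\,4\}$-approximation.*

(b) *Unless P = NP, there is no $c$-approximation for any constant $c<\min\{2\sqrt\rho,4\}$.*

**Proof.** (a) Theorem 1 gives the factor 4. To obtain the other factor, put $K=(3\rho+1)/4$, $\sigma_i=1/w_i^-$ and $\tau_i=1/w_i^+$. For a given $\lambda$, call $i$ *sheltered* if some $j$ satisfies

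$$d(v_i,v_j)+2\lambda\sigma_j\le2K\lambda\tau_i.\tag{6}$$

Let $r_i=\lambda\sigma_i$ if $i$ is sheltered, and $r_i=K\lambda\tau_i$ otherwise. In the second case (6) fails for $j=i$, so $r_i\le\lambda\sigma_i$ in both cases. The algorithm returns the candidate minimizing $F(S^+,X)$.

Fix $\lambda=R^*F_0$. We claim that $i$ is sheltered whenever $F_i>KF_0$. Let $Y$ be optimal for $S^-$, and let $x\in Y$ be nearest to $v_i$. Put $J=\{j:d(v_j,x)\le F_0\sigma_j\}$; this set contains $i$.

Suppose that $\sigma_j\ge\tau_i/3$ for all $j\in J$. Move $x$ toward $v_i$ along a shortest path by the distance $(K-1)F_0\tau_i/3$, stopping if $v_i$ is reached. Every $v_j$ with $j\in J$ remains within $KF_0\sigma_j$ of the moved point. Since $\sigma_i\le\rho\tau_i$ and $\rho-(K-1)/3=K$, customer $v_i$ is now within $KF_0\tau_i$. The customers outside $J$ are served by other points of $Y$. Hence $F_i\le KF_0$.

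If $F_i>KF_0$, it follows that some $j\in J$ has $\sigma_j<\tau_i/3$. Since $F_0\le\lambda$,

$$d(v_i,v_j)+2\lambda\sigma_j\le\lambda(\sigma_i+3\sigma_j)\le(\rho+1)\lambda\tau_i\le2K\lambda\tau_i.$$

This proves the claim.

Let $X^*$ be optimal for Problem ROB. Scenario $S^-$ gives $d(v_i,X^*)\le\lambda\sigma_i$ for all $i$. If $i$ is not sheltered, (1) and the claim give $d(v_i,X^*)\le R^*F_i\tau_i\le K\lambda\tau_i$. So $X^*$ respects the radii.

By Lemma 3, some candidate $X$ has $d(v_j,X)\le2r_j\le2\lambda\sigma_j$ for all $j$. Using (6) for sheltered customers, we obtain $d(v_i,X)\le2K\lambda\tau_i$ for all $i$. The returned solution therefore has $F(S^+,X)\le2KR^*F_0$, and $R(X)\le F(S^+,X)/F_0\le2KR^*$.

(b) Choose a rational $\kappa$ with $1\le\kappa\le\min\{\sqrt\rho,2\}$ and $c<2\kappa$. Put $q=(\kappa+1)/2$ and $D=2\kappa q=\kappa^2+\kappa$. Then

$$\kappa^2\le2\kappa\le D\le3\kappa+1.$$

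Consider a system whose only live element is $u_*$, and put $p=k+1$. Create nodes $v'$ for $v\in W$, nodes $u''$ for $u\in U$, and nodes $T',T''$ for $T\in\mathcal T$. The edges are as follows.

| Edge | Present for | Length |
|---|---|---|
| $T'T''$ | $T\in\mathcal T$ | $\kappa(\kappa-1)/2$ (contracted if $\kappa=1$) |
| $v'T'$ | $v\in T$ | $\kappa$ |
| $u''T''$ | $u\in T\cap U$ | $\kappa q$ |
| $u'u''$ | $u\in U$ | $\kappa+1$ |

The network is connected. Each $v'$ has weight $1/\kappa$, and each $u''$ has the interval $[1/\kappa^2,1]$. The nodes $T',T''$ have weight $1/L$, where $L$ is the total edge length, so their weighted distances never exceed 1.

Call $v'$ and, if it exists, $v''$ the *terminals* of $v$. The *cell* of $T$ is the union of the edges incident with $T'$ or $T''$. A path between two terminals within a cell has length $2\kappa$ if both are singly primed, and length $D$ otherwise. Thus, if $b$ is a terminal of an element other than $v$,

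$$d(v',b)\ge2\kappa,\qquad d(v'',b)\ge D.\tag{7}$$

For the second inequality, a path from $v''$ either starts by crossing a cell, at cost $D$, or first uses the edge $v''v'$ and has length at least $3\kappa+1$.

Assign a member $T(x)\in\mathcal T$ to every point $x$. If $x$ lies in a cell, take the set of that cell. Otherwise $x$ lies on an edge $u'u''$, and we take any member containing $u$. If $v\notin T(x)$, every path from $x$ to a terminal of $v$ meets a terminal of an element of $T(x)$. By (7),

$$d(x,v')<2\kappa\ \text{ or }\ d(x,v'')<D\quad\Longrightarrow\quad v\in T(x).\tag{8}$$

In every solution, two of the nodes $v'$ share a nearest facility, because $|W|>p$. So (7) gives $F_0\ge1$.

Suppose that $F(S_{u''},X)<\kappa$. Some $x\in X$ has $d(x,u'')<\kappa$, and (7) gives $d(x,v')>D-\kappa=\kappa^2$ for all $v\ne u$. On the other hand, $d(v',X)<\kappa^2\le2\kappa$. By (8), the sets assigned to the other points of $X$ cover $W\setminus\{u\}$, so $u$ is live. Hence $F_{u''}\ge\kappa$ for $u\ne u_*$.

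Let $T_1,\dots,T_k$ cover $W\setminus\{u_*\}$. Let $x_*$ be the point of the edge $u_*'u_*''$ at distance 1 from $u_*''$. The solution $\{x_*,T_1',\dots,T_k'\}$ serves every $v'$ within $\kappa$, every $u''$ within $\kappa^2$, and $u_*''$ within 1. Hence $F_{u_*''}=1$. The solution $\{x_*,T_1'',\dots,T_k''\}$ serves every terminal within $\kappa q$, and $u_*''$ within 1. By (1), $R^*\le q$.

A $c$-approximate solution $X$ therefore has $d(u_*'',X)\le cq<D$. By (8), the sets $T(x)$, $x\in X$, solve Problem LIVE, and Lemma 2 applies. □

## 4. Estimating the optimal regret ratio

For a constant $c\ge1$, consider the following problem, with no restriction on the width.

**Problem GAP($c$).** Given an instance of Problem ROB and a rational $\gamma>0$ such that $R^*\le\gamma$ or $R^*>c\gamma$, decide which is the case.

Even, Selman and Yacobi [6] showed that a promise problem can have short certificates for both answers and still be NP-hard under Turing reductions. For the vertex $p$-center problem, GAP($c$) behaves in this way throughout the range $2\le c<4$.

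**Theorem 5.** *Suppose that feasible solutions have polynomial length and are recognizable in polynomial time. Suppose also that Problem OPT($S$) has an $\alpha$-approximation for all positive weights, where $\alpha$ is rational.*

(a) *If $c\ge\alpha^2$, Problem GAP($c$) is polynomially solvable.*

(b) *If $c\ge\alpha$, both answers have polynomially verifiable certificates. Hence no NP-complete problem has a polynomial many-one reduction to GAP($c$) unless NP = coNP.*

(c) *For SITE($\alpha$), and for the vertex $p$-center problem with $\alpha=2$, Problem GAP($c$) with $1\le c<\alpha^2$ has no polynomial algorithm unless P = NP.*

**Proof.** (a) Run Algorithm 1. By (3), $F(\hat S,X)\le\alpha\gamma$ in the first case and $F(\hat S,X)>\alpha\gamma$ in the second.

(b) A certificate for the first case is a solution $X$ with $F(\hat S,X)\le\gamma$. If $R^*\le\gamma$, an optimal solution of Problem ROB qualifies. Any such certificate implies $R^*\le\alpha\gamma$ and so excludes the second case.

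A certificate for the second case is a list $Y_1,\dots,Y_m$ of feasible solutions. The verifier applies the $\alpha$-approximation to the scenario $\tilde S$ with weights $w_i^+/F(S_i,Y_i)$, and accepts if the value obtained exceeds $\alpha\gamma$. These weights are at most $w_i^+/F_i$, so (1) gives $F^*(\tilde S)\le R^*$. Acceptance therefore implies $R^*>\gamma$ and excludes the first case. If each $Y_i$ is optimal for $S_i$, then $F^*(\tilde S)=R^*$, so the verifier accepts when $R^*>c\gamma$.

(c) We use a theorem of Selman [15]: P = NP if a polynomial algorithm, given two instances of an NP-complete problem of which exactly one is positive, always picks the positive one.

Take two set cover instances of which exactly one is positive. Equalize their budgets by adding elements that lie only in their own singleton sets. Then double both instances as described in the appendix. We obtain $(U_1,\mathcal B_1,k)$ and $(U_2,\mathcal B_2,k)$ on disjoint ground sets. The positive instance has a cover by $k$ sets, and the negative one has no cover by $k+1$ sets.

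Form an instance of SITE($\alpha$) with customers $U_1\cup U_2$ and $p=k+1$. Besides the own sites, there is a site $B_1\cup B_2$ for each $B_1\in\mathcal B_1$ and $B_2\in\mathcal B_2$. It serves its elements at cost 1, and all remaining nonzero costs equal $\alpha$. Customers in $U_1$ have the interval $[1/\alpha,\alpha]$, and those in $U_2$ have weight 1.

If the first instance is positive, every solution serves some customer of $U_2$ at cost $\alpha$, so $F_0\ge\alpha$. A solution covering $U_1$ has $F(S^+,X)\le\alpha$. Hence $R^*=1$.

If the second instance is positive, then $s_u$ together with a cover of $U_2$ shows that $F_u\le1$ for each $u\in U_1$. Every solution serves some $u\in U_1$ at cost $\alpha$. By (1), $R^*\ge\alpha^2$.

Thus an algorithm for GAP($c$) with $\gamma=1$ picks the positive instance. For the vertex $p$-center problem, use the graph from the proof of Theorem 3(a). The added customers have weighted distance at most 1 and affect none of these bounds. □

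## Appendix

**Proof of Lemma 2.** We use an algorithm for Problem LIVE to decide set cover. We may assume that the ground set is nonempty, that every element lies in some set, and that the budget is positive.

*Doubling.* Take two disjoint copies of the instance and double the budget. Denote the result by $(U,\mathcal B,k)$. If the original instance is positive, $U$ has a cover by $k$ sets. If $U$ has a cover by $k+1$ sets, one copy is covered by at most $k/2$ sets, so the original instance is positive.

A *prefix* is a sequence of at most $k$ members of $\mathcal B$, with repetitions allowed. It is *good* if it extends to a sequence of $k$ members covering $U$. Put $N=|U|$.

*Encoding $N$ prefixes.* Given prefixes $\pi_u$ indexed by $u\in U$, we construct a system in which $u$ is live if and only if $\pi_u$ is good. The set $C$ consists of

- an element $o$;
- a copy $v^\circ$ of each $v\in U$;
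- an element $y_g$ for each $g\in[1:k]$;
- an element $z(g,h,v)$ for all distinct $g,h\in[1:k]$ and all $v\in U$.

Let $g\in[1:k]$, $u\in U$ and $B\in\mathcal B$, where $B$ is required to be the $g$th term of $\pi_u$ if that term exists. For each such triple, $\mathcal T$ contains the set

$$\begin{aligned}T(g,B,u)={}&\{o,y_g\}\cup(B\setminus\{u\})\cup\{v^\circ:v\in B\}\\&\cup\{z(g,h,u):h\ne g\}\cup\{z(h,g,v):h\ne g,\ v\ne u\}.\end{aligned}$$

The family $\mathcal T$ also contains the pairs $\{o,v\}$ and $\{o,v^\circ\}$ for $v\in U$. This is a system of polynomial size.

Suppose that $\pi_u$ extends to a cover $B_1,\dots,B_k$. The sets $T(g,B_g,u)$ cover $o$, all $y_g$, all $v^\circ$, and $U\setminus\{u\}$. The element $z(g,h,v)$ lies in the $g$th set if $v=u$, and in the $h$th set otherwise. So $u$ is live.

Conversely, suppose that at most $k$ members of $\mathcal T$ cover $W\setminus\{u\}$. Since they cover $y_1,\dots,y_k$, they have the form $T(g,B_g,u_g)$, one for each $g$. For $g\ne h$, the element $z(g,h,u_h)$ can lie only in the $g$th or the $h$th of these sets. It is not in the $h$th, so it is in the $g$th, and $u_g=u_h$.

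The common value of the $u_g$ is an element of $U$ lying in none of the $k$ sets. It must therefore be $u$. Hence $B_1,\dots,B_k$ extends $\pi_u$. This sequence covers $U$, because all copies $v^\circ$ are covered. So $\pi_u$ is good.

*Pruning.* We maintain a list of prefixes of equal length, with the following invariant: if the instance is positive, the list contains a good prefix. Initially it holds only the empty prefix. In each of $k$ stages, replace every prefix by its $|\mathcal B|$ extensions by one term. Then repeat the following steps while the list has at least $N$ entries.

1. Index any $N$ entries by $U$ and construct the system above. Run the algorithm for Problem LIVE on it, stopping at its polynomial time bound.
2. If the output is a family of at most $k+1$ members of $\mathcal T$ covering $U$, declare the instance positive and stop.
3. If the output is a family of at most $k+1$ members of $\mathcal T$ that does not cover $U$, choose one uncovered $u\in U$ and delete $\pi_u$.
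4. In any other case, delete any one of the $N$ entries.

The declaration in step 2 is correct. The intersection of each member of $\mathcal T$ with $U$ is contained in a member of $\mathcal B$, so $U$ has a cover by $k+1$ members of $\mathcal B$.

Each deletion preserves the invariant. If none of the $N$ prefixes is good, no good prefix is lost. If at least two are good, one of them survives. If exactly one is good, the system is a valid input to Problem LIVE. The output then covers its live element, so the good prefix is not deleted.

After stage $k$, declare the instance positive if and only if one of the remaining sequences covers $U$. By the invariant, this answer is correct. Each stage makes at most $N|\mathcal B|$ calls, so set cover is decided in polynomial time. □
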